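# The Exact Order of the Excess Risk of Gibbs-ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzborskij, Cesa-Bianchi and Szepesvári (2019) bounded the excess risk of Gibbs-ERM with a bounded non-convex loss in terms of the effective dimension of the risk at its minima. With $m$ examples and the best inverse temperature $\gamma$, their bounds decay no faster than $m^{-1/4}$. We improve their localized and global bounds under the same assumptions, and prove matching lower bounds for each fixed risk function. The resulting rate is $m^{-1/3}$ if the global minimizers of the regularized risk have different norms, $m^{-2/5}$ if they share a nonzero norm, and $m^{-1/2}$ if the origin is the only one. We then show that sub-Gaussian increments of the loss remove the obstruction behind these rates. The risk then exceeds the regularized optimum by $O(1/\gamma+1/m)$ at all low temperatures, and the coefficient of $1/m$ is an effective dimension.

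## 1 Introduction

Let $S=(z_1,\dots,z_m)$ be an i.i.d. sample from an unknown distribution on a space $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,M]$ be a loss function. For a regularization parameter $\lambda>0$, write
$$R(w)=\mathbb E\,\ell(w,z),\qquad \hat R_S(w)=\frac1m\sum_{k=1}^m\ell(w,z_k),\qquad R_\lambda(w)=R(w)+\lambda\|w\|^2 .$$
Gibbs-ERM at inverse temperature $\gamma>0$ draws its output from the first of the densities
$$\hat p(w)\propto e^{-\gamma(\hat R_S(w)+\lambda\|w\|^2)},\qquad p(w)\propto e^{-\gamma R_\lambda(w)} .$$
The density $\hat p$ is the equilibrium of Langevin dynamics on the regularized empirical risk (Raginsky et al., 2017). It also solves entropy-regularized empirical risk minimization (Zhang, 2006).

Kuzborskij, Cesa-Bianchi and Szepesvári (2019), henceforth KCS, related the risk of this learner to the curvature of $R$. Let $w^\star$ be a minimizer of $R_\lambda$ with $H=\nabla^2R(w^\star)\succeq0$, and let $D=\operatorname{tr}(H(H+2\lambda I)^{-1})$ be its *effective dimension*. Conditionally on the output lying in an ellipsoid around $w^\star$, they bound the excess risk by
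$$\Delta(w^\star)\le \frac D\gamma+\frac\varepsilon6+\frac M2\sqrt{\frac{\gamma\varepsilon}3+\frac{M^2\gamma^2}{2m}}+\frac{M^2\gamma}{2m},\tag{1}$$
where $\varepsilon$ measures how far $R$ is from a quadratic on the ellipsoid. Their main theorem removes the conditioning. For $M=1$ it reads
$$\Delta(\pi_\gamma)\lesssim\frac{\mathbb E D_I}\gamma+\frac\gamma{\sqrt m}+\mathbb E\varepsilon_I+\sqrt{\gamma\,\mathbb E\varepsilon_I}+p(\mathcal C).\tag{2}$$
Here $I\sim\pi_\gamma$ selects a minimizer according to the $p$-mass of its ellipsoid, and $\mathcal C$ is the complement of the ellipsoids.

No tuning brings (1) or (2) below order $m^{-1/4}$. If the third derivative of $R$ is nonzero at a global minimizer, (2) cannot go below order $m^{-1/10}$. Indeed, $p(\mathcal C)$ is small only when the radius is at least of order $\gamma^{-1/2}$, and then $\sqrt{\gamma\,\mathbb E\varepsilon_I}$ is at least of order $\gamma^{-1/4}$.

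### 1.1 Our Contribution

We take $M=1$ in this overview.

**Localized excess risk.** Theorem 1 shows that the square root in (1) can be deleted. It also gives a finer bound, which Theorem 2 matches up to universal constants when the risk is locally quadratic. In the range covered by that theorem, the worst localized excess risk over all losses with the given risk has order
$$\frac D\gamma+\frac{h\gamma}m+b\min\Big\{\frac{\gamma^{3/2}}m,\sqrt{\frac\gamma m}\Big\}.$$
Here $h<1$ is the largest eigenvalue in the trace defining $D$, and $b$ is a norm of $\nabla R(w^\star)$.

**Global excess risk.** Theorem 3 replaces the terms $\gamma/\sqrt m$ and $\sqrt{\gamma\,\mathbb E\varepsilon_I}$ in (2) by their squares, and then refines the result. Theorem 4 shows that the refined dependence on the sample size is exact for each fixed risk. There are three cases.

| Global minimizers of $R_\lambda$ | Worst-case cost of a finite sample | Rate after balancing with $1/\gamma$ |
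|---|---|---|
| have different norms | $\gamma^2/m$ | $m^{-1/3}$ |
| share a nonzero norm | $\min\{\gamma^{3/2}/m,\sqrt{\gamma/m}\}$ | $m^{-2/5}$ |
| consist of the origin, with $D>0$ | $\gamma/m$ | $m^{-1/2}$ |

In particular, the rate $m^{-1/2}$, against which KCS compare their result, is in general unattainable under their assumptions.

**Excess risk at low temperature.** The losses in our lower bounds oscillate rapidly in $w$. Theorem 5 excludes them by assuming sub-Gaussian increments with variance proxy $\Sigma$. In its bound the dependence on the sample size does not deteriorate as $\gamma$ grows. For a unique minimizer, the sample size needed is governed by $\operatorname{tr}(\Sigma(H+2\lambda I)^{-1})$ instead of $d$. Neither the loss nor the empirical risk has to be convex or smooth, even locally.

### 1.2 Additional Related Work

The generalization gap of Gibbs-ERM has been studied closely since KCS. Aminian et al. (2021) characterize its expectation. Maurer (2024, 2025) and Maurer et al. (2025) give high-probability bounds, including data-dependent ones at low temperature. A better gap bound does not by itself improve the order of (1), whose proof already uses a gap of order $\gamma/m$.

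Localized PAC-Bayesian analysis compares $\hat p$ with a population Gibbs measure (Catoni, 2007; Audibert and Catoni, 2010; Mourtada et al., 2023). PAC-Bayesian oracle inequalities give rates of about $m^{-1/2}$ against a penalized benchmark. They give about $1/m$ under a Bernstein condition, for $\gamma$ at most a constant multiple of $m$ (Alquier, 2024; Wang and Yang, 2026). For fixed $\lambda$, a penalized benchmark generally differs from $R(w^\star)$ by a nonvanishing amount, so such inequalities do not determine the quantities in (1) and (2). We know of no earlier improvement of the rates in (1) or (2) under their assumptions, and of no matching lower bound. Trace-type effective dimensions also govern penalized likelihood estimation and Laplace approximation (Spokoiny, 2017, 2022).

Several of our tools have precedents. The Jensen argument in Lemma 2 is of the kind used by Audibert and Catoni (2010), and its upper half also follows from the method of Maurer (2024, Section 3). Raginsky et al. (2017) apply transport inequalities to Gibbs measures in learning. Our lower bounds use the self-averaging of the random energy model at high temperature (Derrida, 1981). The offset supremum in Lemma 7 is in the spirit of Liang et al. (2015).

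## 2 Preliminaries

The symbols $\lesssim$ and $\asymp$ hide universal constants. For a probability measure $\mu$, we write $\mu[f]=\int f\,d\mu$, and $\mu_U$ is $\mu$ conditioned on $U$. We set $\|v\|_A^2=v^\top Av$ and
$$X=R-\hat R_S,\qquad \tau=\frac{M^2\gamma^2}{2m},\qquad \theta(t)=\min\{t,\sqrt{2t}\}.$$

The loss is measurable and continuous in $w$, and $R$ is $C^2$. We denote by $\mathcal P(R)$ the class of all learning problems with risk $R$ whose loss takes values in $[0,M]$ and is $C^2$ in $w$.

Let $w^\star$ be a local minimizer of $R_\lambda$ with $A=H+2\lambda I\succ0$, where $H=\nabla^2R(w^\star)$. We use the coordinates $x=A^{1/2}(w-w^\star)$, and the Wasserstein distance $W_2$ is always computed in them. The ellipsoid of radius $r$ is $\mathcal E=\{\|x\|\le r\}$. With $g=A^{-1/2}\nabla R(w^\star)$ and $K=HA^{-1}$, Taylor expansion gives
$$R_\lambda(w)=R_\lambda(w^\star)+\tfrac12\|x\|^2+\rho(x),\qquad R(w)=R(w^\star)+\langle g,x\rangle+\tfrac12x^\top Kx+\rho(x),\tag{3}$$
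with the same remainder $\rho$ in both.

Let $\Lambda=\Lambda(r)$ be the least constant such that $\|\nabla^2\rho(x)\|\le\Lambda\|x\|$ on $\mathcal E$. We call $w^\star$ *regular* if $A\succ0$ and $\Lambda<\infty$. On $\mathcal E$ we then have
$$\|\nabla\rho(x)\|\le\tfrac12\Lambda\|x\|^2,\qquad|\rho(x)|\le\tfrac16\Lambda\|x\|^3.\tag{4}$$
Writing $K_+$ for the positive part of $K$, define
$$D=\operatorname{tr}K_+,\qquad h=\|K_+\|<1,\qquad b=\|g\|=2\lambda\|w^\star\|_{A^{-1}},\qquad\varepsilon=\Lambda r^3 .$$

If $H\succeq0$, then $D$ is the effective dimension of KCS and $b^2\le2\lambda\|w^\star\|^2$. Their assumption of a locally $L$-Lipschitz Hessian gives $\Lambda\le L\,\lambda_{\min}(A)^{-3/2}$, so our $\varepsilon$ is at most theirs. (For singular $H$, their formula for $\varepsilon$ must be read with the zero eigenvalue included.)

The localized excess risk is
$$\Delta(w^\star)=\mathbb E_S\,\hat p_{\mathcal E}[R]-R(w^\star).$$
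Given a countable family of regular minimizers $w_i$ with pairwise disjoint ellipsoids $\mathcal E_i$, put
$$\mathcal C=\mathbb R^d\setminus\bigcup_i\mathcal E_i,\qquad\pi_\gamma(i)=\frac{p(\mathcal E_i)}{\sum_jp(\mathcal E_j)},\qquad\bar R=\sum_i\pi_\gamma(i)R(w_i).$$
The global excess risk is $\Delta(\pi_\gamma)=\mathbb E_S\,\hat p[R]-\bar R$. Both notions of excess risk are those of KCS.

Finally, $q$ denotes $\mathcal N(0,\gamma^{-1}I)$ conditioned on $\|x\|\le r$.

## 3 Sketch of the Analysis

KCS compare the conditioned density $\hat p_{\mathcal E}$ with a Gaussian for each sample, and average afterwards. This charges the fluctuations of $\hat p_{\mathcal E}$, which can have order $\sqrt\tau$. But the expected risk depends only on the *averaged* density, and that lies within a factor $e^{\pm\tau}$ of $p_{\mathcal E}$. For a locally quadratic risk, a transport inequality turns this into a displacement of at most $\theta(\tau)/\sqrt\gamma$. By (3), the displacement is paid for linearly through $g$ and quadratically through $K$.

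The factor $e^{\tau}$ is attainable up to a constant in the exponent. Cut an open set $B$ into small cells and add independent centered noise to the loss on each cell. This leaves the risk unchanged. As the cells shrink, the Gibbs weight of $B$ is multiplied by the exponential moment of the noise. Taking $B$ to be a region of high risk gives the lower bounds.

### 3.1 Global Analysis

With several minimizers, noise can also move mass from one ellipsoid to another. Global minimizers satisfy $R(w_i)=\min R_\lambda-\lambda\|w_i\|^2$, so this transfer matters exactly when their norms differ. Since $\nabla R(w_i)=-2\lambda w_i$, the linear term in (3) is present exactly when $w_i\ne0$. This explains the three cases.

At low temperature we couple $\hat p_{\mathcal E}$ with $p_{\mathcal E}$ for each sample. The second marginal does not depend on the sample, so the empirical process only has to be controlled around a fixed point. The temperature cancels from the resulting inequality.

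## 4 Main results

### 4.1 Local analysis

**Theorem 1 (Localized excess risk).** *Let $w^\star$ be regular and put $\kappa=\tau+\gamma\varepsilon/3$. For all $r,\gamma>0$ and $m\ge1$,*
$$\Delta(w^\star)\le\frac D{2\gamma}+\frac\varepsilon6+\frac M2\theta(\kappa),\tag{5}$$
$$\Delta(w^\star)\le\frac D\gamma+\frac{2h\tau}\gamma+\frac{b\,\theta(\kappa)}{\sqrt\gamma}+\varepsilon.\tag{6}$$

The quantity under the square root in (1) is exactly $\kappa$, and $\theta(\kappa)\le\kappa$. Averaging Theorem 1 over minimizers improves the pseudo excess risk bound of KCS in the same way. The next result shows that (6) is sharp for locally quadratic risks.

**Theorem 2 (Localized lower bound).** *Suppose that $\varepsilon=0$, $H\succeq0$, and $M/4\le R\le3M/4$ on $\mathcal E$. If $\gamma M\le m$ and $\gamma r^2\ge6d+\tau$, then*
$$\sup_{\mathcal P(R)}\Delta(w^\star)\asymp\frac D\gamma+\frac{h\tau}\gamma+\frac{b\,\theta(\tau)}{\sqrt\gamma}.$$

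For $b,D>0$ and large $m$, the minimum of the right-hand side over $\gamma$ has order $D^{3/5}(bM^2/m)^{2/5}$. For $b=0$ it has order $M\sqrt{hD/m}$.

### 4.2 Global analysis

The sharp global bounds use the following family of minimizers.

**Assumption 1.** *The family $w_1,\dots,w_N$ consists of all global minimizers of $R_\lambda$, and they are regular. The radius $r$ is such that the $\mathcal E_i$ are pairwise disjoint and $\Lambda_ir\le1/2$ for each $i$.*

The global minimizers form a compact set. If they are regular, as in KCS, there are therefore finitely many, and every small enough $r$ qualifies. Nothing is required of the other critical points.

Under Assumption 1, the symbols $D,b,\Lambda$ denote maxima over $i$. We label the minimizers so that $R(w_1)$ is largest, and put $\Omega=R(w_1)-\min_iR(w_i)$. Fix $\alpha\in(0,1]$ such that
$$R_\lambda(w)-\min R_\lambda\ge\alpha\|w-w_1\|_{A_1}^2\qquad\text{for all }w\in\mathcal C.\tag{7}$$
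Such an $\alpha$ exists because the left side is continuous, is positive on the closure of $\mathcal C$, and grows quadratically.

We need two remainders, neither of which depends on $m$. With $\delta_i^2=q[\|\nabla\rho_i\|^2]$, let
$$\zeta=2(4/\alpha)^{d/2}e^{-\gamma\alpha r^2/4},\qquad\eta=\max_i\big\{2b_i\delta_i+13\delta_i^2+q[|\rho_i|]\big\}.$$
The term $\eta$ vanishes if $R$ is quadratic on each ellipsoid. In general, (4) and the moment bounds (11) below give
$$\eta\lesssim b\Lambda d/\gamma+(\Lambda d/\gamma)^2+\Lambda(d/\gamma)^{3/2}.$$
If (4) holds with $\|x\|_{K_+}$ in place of $\|x\|$, the same estimate holds with $D$ in place of $d$.

**Theorem 3 (Global excess risk).** *Let $\gamma>0$ and $m\ge1$.*

*(a) For any countable family of regular minimizers with pairwise disjoint ellipsoids,*
$$\Delta(\pi_\gamma)\le\frac{\mathbb ED_I}{2\gamma}+\frac M2\theta(\tau)+\frac{1+M\gamma}6\,\mathbb E\varepsilon_I+Mp(\mathcal C),\qquad I\sim\pi_\gamma.$$

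*(b) Under Assumption 1, we have $p(\mathcal C)\le\zeta$ and*
$$\Delta(\pi_\gamma)\le\frac D\gamma+\frac\Omega2\theta(\tau)+\frac{\sqrt2\,b\,\theta(\tau)}{\sqrt\gamma}+\frac{12\tau}\gamma+\eta+Me^\tau\zeta.$$

**Remark.** Adding disjoint ellipsoids around non-global minimizers to the family in (b) changes $\bar R$ by at most $M\zeta$, so the choice of family does not affect the rates. KCS also state a bound on $p(\mathcal C)$. Its right-hand side can be negative when there are two or more minimizers, and we do not use it.

Let $\Delta_\infty=p[R]-\bar R$ be the excess risk of a learner who knows $R$ and samples from $p$. Then $\Delta(\pi_\gamma)-\Delta_\infty$ is the cost of having only $m$ examples.

**Theorem 4 (Exact order).** *Fix $R,\lambda,M,r$ satisfying Assumption 1, with $0<R(w_i)<M$ for all $i$. Define*

1. *$\Psi=\gamma^2/m$ if the norms $\|w_i\|$ are not all equal;*
2. *$\Psi=\min\{\gamma^{3/2}/m,\sqrt{\gamma/m}\}$ if they are equal and nonzero;*
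3. *$\Psi=\gamma/m$ if the origin is the only global minimizer and $D>0$.*

*In each case there are $c,C,\gamma_0>0$, depending only on $R,\lambda,M,r$, such that for all $\gamma\ge\gamma_0$ and $m\ge1$ we have $|\Delta_\infty|\le C/\gamma$ and*
$$c\min\{1,\Psi\}\le\sup_{\mathcal P(R)}\Delta(\pi_\gamma)-\Delta_\infty\le C\min\{1,\Psi\}.$$

The choices $\gamma=m^{1/3},m^{2/5},m^{1/2}$ therefore give excess risks $O(m^{-1/3})$, $O(m^{-2/5})$ and $O(m^{-1/2})$, respectively. Whenever $\Delta_\infty\ge c/\gamma$, no choice of $\gamma\ge\gamma_0$ has a better worst-case order. This happens, for example, if $R$ is quadratic on each ellipsoid with $0\ne H_i\succeq0$. As usual in worst-case lower bounds, the hard loss may depend on $\gamma$ and $m$.

The same method describes the worst case for an arbitrary risk, even one with non-isolated minima. Let $\mathrm{ex}_t$ be the unique solution $y$ of
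$$e^t\,p[(R-y)_+]=p[(y-R)_+].$$
This is an *expectile* of $R$ under $p$. The link between expectiles and bounded density ratios is known (Bellini et al., 2014).

**Proposition 1.** *We always have $\mathbb E_S\,\hat p[R]\le\mathrm{ex}_{2\tau}$. If $M/4\le R\le3M/4$ everywhere and $\gamma M\le m$, then $\sup_{\mathcal P(R)}\mathbb E_S\,\hat p[R]\ge\mathrm{ex}_{\tau/24}$.*

### 4.3 Analysis at low temperature

By Theorem 4, further progress needs an assumption on the loss, and not only on its expectation.

**Assumption 2.** *There is a nonzero matrix $\Sigma\succeq0$ such that, for all $w,v\in\mathbb R^d$ and $t\in\mathbb R$,*
$$\mathbb E\exp\big(t\,[\ell(w,z)-\ell(v,z)-R(w)+R(v)]\big)\le\exp\big(t^2\|w-v\|_\Sigma^2/2\big).$$

This covers bounded Lipschitz losses of a linear predictor with sub-Gaussian features, such as Tukey's biweight loss. Define
$$T=\max_i\operatorname{tr}(\Sigma A_i^{-1}),\qquad s=\max_i\|A_i^{-1/2}\Sigma A_i^{-1/2}\|\le T,\qquad D_\Sigma=T+s\ln N.$$
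If $\Sigma\preceq\sigma^2H_i$ for all $i$, then $D_\Sigma\le\sigma^2(D+\ln N)$.

**Theorem 5 (All temperatures).** *There are universal constants $c,C>0$ such that the following holds under Assumptions 1 and 2. Let $m\ge CT/(\alpha r)^2$ and put*
$$\mathrm{rem}=\eta+M\zeta+Me^{-cm\alpha^2r^2/s}.$$
*Then, for every $\gamma>0$,*
$$\mathbb E_S\,\hat p[R]-\max_iR(w_i)\le\frac D\gamma+Cb\sqrt{\frac{D_\Sigma}m}+\frac{CD_\Sigma}m+\mathrm{rem}.\tag{8}$$
*If $H_i\succeq0$ for all $i$, then also*
$$\mathbb E_S\,\hat p[R]-\min R_\lambda\le\frac D\gamma+\frac{CD_\Sigma}m+\mathrm{rem}.\tag{9}$$

When $\Omega=0$, the left side of (8) is $\Delta(\pi_\gamma)$. For a fixed problem it is $O(m^{-1/2})$ uniformly over $\gamma\ge\sqrt m$. The bound (9) is $O(1/m)$ uniformly over $\gamma\ge m$. The ambient dimension appears explicitly only in $\eta$ and $\zeta$, and both vanish as $\gamma\to\infty$ with $m$ fixed.

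## 5 Proofs

### 5.1 Common Tools

We use the transport and logarithmic Sobolev inequalities for strongly log-concave measures.

**Lemma 1** (Bobkov and Ledoux, 2000; Otto and Villani, 2000). *Let $\mu\propto e^{-F}$ on a Euclidean ball, with $\nabla^2F\succeq\beta I$ and $\beta>0$. Every probability measure $\nu$ on the ball satisfies*
$$W_2^2(\nu,\mu)\le\frac2\beta\,\mathrm{KL}(\nu\|\mu).\tag{10}$$
*If $d\nu/d\mu$ is positive and $C^1$, then $\mathrm{KL}(\nu\|\mu)\le\frac1{2\beta}\,\nu[\|\nabla\ln(d\nu/d\mu)\|^2]$.*

The measure $q$ is rotation invariant, and its radial part is stochastically smaller than that of $\mathcal N(0,\gamma^{-1}I)$. Hence, for every $P\succeq0$,
$$q[x]=0,\qquad q[x^\top Px]\le\frac{\operatorname{tr}P}\gamma,\qquad q[(x^\top Px)^2]\le\frac{3(\operatorname{tr}P)^2}{\gamma^2}.\tag{11}$$

**Lemma 2.** *Let $U$ have positive Lebesgue measure and let $\nu=\mathbb E_S\,\hat p_U$. Then $e^{-\tau}\le d\nu/dp_U\le e^\tau$.*

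*Proof.* For $w\in U$,
$$\frac{d\hat p_U}{dp_U}(w)=\Big(\int e^{\gamma(X(v)-X(w))}\,p_U(dv)\Big)^{-1}.$$
Since $\ell(v,z)-\ell(w,z)\in[-M,M]$, Hoeffding's lemma gives $\mathbb E_Se^{\pm\gamma(X(v)-X(w))}\le e^\tau$. Jensen's inequality in $S$ for the function $1/t$ now gives the lower bound. Jensen's inequality in $v$ bounds the display above by $\int e^{-\gamma(X(v)-X(w))}p_U(dv)$, whose expectation is at most $e^\tau$. ∎

**Lemma 3.** *Suppose that $e^{-t}\le d\nu/d\mu\le e^t$. Then $\mathrm{KL}(\nu\|\mu)\le\theta(t)^2/2$. Moreover, $\nu[f]-\mu[f]\le L\,\theta(t)/2$ for every $f$ with values in an interval of length $L$.*

*Proof.* Let $\phi=\ln(d\nu/d\mu)\in[-t,t]$. Then $\mathrm{KL}(\nu\|\mu)=\nu[\phi]\le t$. Hoeffding's lemma also gives $0=\ln\nu[e^{-\phi}]\le-\nu[\phi]+t^2/2$. This proves the first claim, and the second follows from Pinsker's inequality. ∎

### 5.2 Localized Excess Risk Bounds

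Let $\nu$ be a probability measure on $\mathcal E$, and let $\omega=W_2(\nu,q)$. Take an optimal coupling $(x,x')$ of $\nu$ and $q$. Since
$$\tfrac12x^\top Kx\le x'^\top K_+x'+h\|x-x'\|^2,$$
the bounds (11) give
$$\nu\big[\langle g,x\rangle+\tfrac12x^\top Kx\big]\le b\omega+\frac D\gamma+h\omega^2.\tag{12}$$

**Proof of Theorem 1.** Let $\nu=\mathbb E_S\,\hat p_{\mathcal E}$, so that $\Delta(w^\star)=\nu[R]-R(w^\star)$. Since $|\rho|\le\varepsilon/6$ on $\mathcal E$, the ratio
$$dp_{\mathcal E}/dq=e^{-\gamma\rho}/q[e^{-\gamma\rho}]$$
lies between $e^{-\gamma\varepsilon/3}$ and $e^{\gamma\varepsilon/3}$. Lemma 2 therefore yields $e^{-\kappa}\le d\nu/dq\le e^\kappa$.

By Lemma 3, $\nu[R]\le q[R]+M\theta(\kappa)/2$. By (3) and (11), $q[R]\le R(w^\star)+D/(2\gamma)+\varepsilon/6$. This proves (5).

Lemma 3 and (10) with $\beta=\gamma$ give $\omega\le\theta(\kappa)/\sqrt\gamma$. In particular, $\omega^2\le2\tau/\gamma+2\varepsilon/3$. Substituting into (12) and adding $\nu[\rho]\le\varepsilon/6$ proves (6). ∎

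The global results need a version in which the Taylor remainder is averaged under $q$, so that the radius can stay fixed.

**Lemma 4.** *Under Assumption 1, $W_2(p_{\mathcal E_i},q)\le2\delta_i$. Moreover, if $\nu$ is a probability measure on $\mathcal E_i$ and $u=W_2(\nu,p_{\mathcal E_i})$, then*
$$\nu[R]-R(w_i)\le\frac D\gamma+b_iu+3u^2+\eta.$$

*Proof.* We have $\|\nabla^2\rho_i\|\le1/2$ on $\mathcal E_i$, so Lemma 1 applies to $p_{\mathcal E_i}$ with $\beta=\gamma/2$. Also $\nabla\ln(dq/dp_{\mathcal E_i})=\gamma\nabla\rho_i$. The two inequalities of that lemma together give
$$W_2^2(q,p_{\mathcal E_i})\le\gamma^2\delta_i^2/\beta^2=4\delta_i^2.$$

Thus $\omega=W_2(\nu,q)\le u+2\delta_i$. Integrating the inequality
$$\rho_i(x)\le\rho_i(x')+\langle\nabla\rho_i(x'),x-x'\rangle+\tfrac14\|x-x'\|^2$$
against an optimal coupling of $\nu$ and $q$ gives
$$\nu[\rho_i]\le q[|\rho_i|]+\delta_i\omega+\tfrac14\omega^2\le q[|\rho_i|]+\delta_i^2+\tfrac12\omega^2.$$
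Add (12), and use $h\le1$ and $\frac32\omega^2\le3u^2+12\delta_i^2$. ∎

### 5.3 Probability Mass outside the Ellipsoids

Let $V=R_\lambda-\min R_\lambda$. Under Assumption 1, (3) and (4) give, on each ellipsoid and in its own coordinates,
$$\tfrac5{12}\|x\|^2\le V\le\tfrac7{12}\|x\|^2.\tag{13}$$

**Lemma 5.** *Let Assumption 1 hold and use the coordinates of $w_1$. Let $Y$ be a measurable function with $|Y|\le\frac\alpha4\|x\|^2+\frac18\alpha r^2$ everywhere. Then the probability measure proportional to $e^{-\gamma(V-Y)}$ gives $\mathcal C$ mass at most $\zeta$.*

*Proof.* If $\gamma r^2<d$, then $\zeta\ge2^{d+1}e^{-d/4}>1$. So assume $\gamma r^2\ge d$.

On $\mathcal C$ we have $\|x\|\ge r$, and (7) gives $V-Y\ge\frac\alpha4\|x\|^2+\frac38\alpha r^2$. On $\mathcal E_1$, (13) gives $V-Y\le\|x\|^2+\frac18\alpha r^2$. Therefore
$$\int_{\mathcal C}e^{-\gamma(V-Y)}dx\le e^{-3\gamma\alpha r^2/8}\Big(\frac{4\pi}{\gamma\alpha}\Big)^{d/2},\qquad\int_{\mathcal E_1}e^{-\gamma(V-Y)}dx\ge\frac12e^{-\gamma\alpha r^2/8}\Big(\frac\pi\gamma\Big)^{d/2}.$$
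The factor $1/2$ comes from Markov's inequality for $\|x\|^2$ under $\mathcal N(0,(2\gamma)^{-1}I)$. The ratio of the two bounds is $\zeta$. ∎

### 5.4 Global Excess Risk Bounds

**Proof of Theorem 3.** Let $\nu=\mathbb E_S\,\hat p$.

(a) Lemmas 2 and 3 give $\nu[R]\le p[R]+M\theta(\tau)/2$. Since $0\le R\le M$,
$$p[R]\le\sum_i\pi_\gamma(i)\,p_{\mathcal E_i}[R]+Mp(\mathcal C).$$
The proof of (5), applied to $p_{\mathcal E_i}$ with $\gamma\varepsilon_i/3$ in place of $\kappa$, shows that
$$p_{\mathcal E_i}[R]-R(w_i)\le\frac{D_i}{2\gamma}+\frac{(1+M\gamma)\varepsilon_i}6.$$
These three inequalities prove (a).

(b) Lemma 5 with $Y=0$ gives $p(\mathcal C)\le\zeta$. By Lemma 2, $\nu(\mathcal C)\le e^\tau\zeta$.

Let $f$ equal $R(w_i)$ on $\mathcal E_i$ and $\bar R$ on $\mathcal C$. Then $p[f]=\bar R$, and $f$ takes values in an interval of length $\Omega$. By Lemmas 2 and 3,
$$\nu[f]-\bar R\le\Omega\,\theta(\tau)/2.\tag{14}$$

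Put $u_i=W_2(\nu_{\mathcal E_i},p_{\mathcal E_i})$. By (10), the chain rule for relative entropy, and Lemma 3,
$$\sum_i\nu(\mathcal E_i)u_i^2\le\frac4\gamma\sum_i\nu(\mathcal E_i)\,\mathrm{KL}(\nu_{\mathcal E_i}\|p_{\mathcal E_i})\le\frac4\gamma\mathrm{KL}(\nu\|p)\le\frac{2\theta(\tau)^2}\gamma\le\frac{4\tau}\gamma.$$
Lemma 4 and the Cauchy–Schwarz inequality now give
$$\nu[R-f]\le\frac D\gamma+\frac{\sqrt2\,b\,\theta(\tau)}{\sqrt\gamma}+\frac{12\tau}\gamma+\eta+Me^\tau\zeta.$$
Adding (14) completes the proof. ∎

### 5.5 Lower Bounds

For a probability measure $\mu$, a set $B$ and $t\ge0$, let $\mu^{B,t}$ be the probability measure proportional to $e^{t\mathbf 1_B}\mu$. If $\mu(B)\ge c_1e^{-t}$ with $0<c_1\le1$, then
$$\mu^{B,t}=(1-a)\mu+a\mu_B,\qquad a=\frac{(e^t-1)\mu(B)}{1+(e^t-1)\mu(B)}\ge\frac{c_1}3\min\{t,1\},\tag{15}$$
because $1-e^{-t}\ge\frac12\min\{t,1\}$.

**Lemma 6 (Realizing a tilt).** *Let $U$ have positive Lebesgue measure, let $B\subseteq U$ be open, and suppose that $\sigma\le R\le M-\sigma$ on $B$, where $\sigma>0$. If $0\le t\le\frac13\min\{\gamma^2\sigma^2/m,\gamma\sigma\}$, then*
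$$\sup_{\mathcal P(R)}\mathbb E_S\,\hat p_U[R]\ge(p_U)^{B,t}[R].$$

*Proof.* We have $\ln\cosh u\ge\frac13\min\{u^2,u\}$ for $u\ge0$. Hence there is $\sigma'\in[0,\sigma]$ with $\cosh(\gamma\sigma'/m)^m=e^t$.

For $n\ge1$, let $Q_1,\dots,Q_k$ be the open dyadic cubes of side $2^{-n}$ contained in $B\cap[-n,n]^d$. Choose smooth functions $\chi_j:\mathbb R^d\to[0,1]$ such that $\chi_j$ has compact support in $Q_j$ and equals $1$ on at least a fraction $1-1/n$ of the $p$-mass of $Q_j$. With $\chi=\sum_j\chi_j$, we have $p_U(\chi=1)\to p_U(B)$ as $n\to\infty$.

Let an example $z=(z^1,\dots,z^k)$ be uniform on $\{-1,1\}^k$, and set
$$\ell(w,z)=R(w)+\sigma'\sum_jz^j\chi_j(w).$$
This problem belongs to $\mathcal P(R)$.

For bounded $f$, put $J_n(f)=p_U[fe^{\gamma X}]$. Keeping $\gamma$ and $m$ fixed and letting $n\to\infty$,
$$\mathbb E_SJ_n(f)=p_U\big[f\cosh(\gamma\sigma'\chi/m)^m\big]\longrightarrow p_U[fe^{t\mathbf 1_B}].$$
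The contributions of different cubes to $J_n(f)$ are independent, and the rest of the integral is deterministic. Since $p_U$ has a bounded density,
$$\operatorname{Var}J_n(f)\le\|f\|_\infty^2e^{2\gamma\sigma}\max_jp_U(Q_j)\longrightarrow0.$$
Thus $\hat p_U[R]=J_n(R)/J_n(1)$ converges in probability to $(p_U)^{B,t}[R]$. It is bounded by $M$, so its expectation converges too. ∎

When $\sigma=M/4$ and $\gamma M\le m$, Lemma 6 allows $t=\tau/24$.

**Proof of Proposition 1.** Let $y=\mathrm{ex}_{2\tau}$. By Lemma 2,
$$\mathbb E_S\,\hat p[R]-y\le e^\tau p[(R-y)_+]-e^{-\tau}p[(y-R)_+]=0.$$
For the lower bound, apply Lemma 6 with $U=\mathbb R^d$, $t=\tau/24$ and $B=\{R>\mathrm{ex}_t\}$. The equation defining $\mathrm{ex}_t$ says that $p^{B,t}[R]=\mathrm{ex}_t$. ∎

**Proof of Theorem 2.** The upper bound is (6). For the lower bound, note that $p_{\mathcal E}=q$. For $0\le t\le\tau/24$ and a unit vector $v$, put $y=\sqrt{1+t}$ and
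$$B=\big\{x:\ y<\sqrt\gamma\langle v,x\rangle<y+1,\ \ \gamma\|x-\langle v,x\rangle v\|^2<2d\big\}.$$
Since $(y+1)^2+2d\le2t+4+2d\le\gamma r^2$, we have $B\subset\mathcal E$. The two conditions defining $B$ are independent under $\mathcal N(0,\gamma^{-1}I)$, and the second has probability at least $1/2$. Hence
$$q(B)\ge\tfrac12(2\pi)^{-1/2}e^{-(y+1)^2/2}\gtrsim e^{-t}.$$

Taking $t=0$ shows that $q[\langle v,x\rangle^2]\gtrsim1/\gamma$. So the deterministic loss $\ell=R$ has excess risk
$$q[R]-R(w^\star)=\tfrac12D\,q[\langle v,x\rangle^2]\gtrsim D/\gamma.$$

Now take $t=\tau/24$ and suppose that $\langle g,v\rangle\ge0$. By symmetry, the mean of $q_B$ is $y'v/\sqrt\gamma$ for some $y'\ge y$. Since $R$ is convex on $\mathcal E$, Jensen's inequality gives
$$q_B[R]-R(w^\star)\ge\frac{y\langle g,v\rangle}{\sqrt\gamma}+\frac{y^2\,v^\top Kv}{2\gamma}.$$
Lemma 6, (15) and $q[R]\ge R(w^\star)$ then yield
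$$\sup_{\mathcal P(R)}\Delta(w^\star)\gtrsim\min\{t,1\}\Big(\frac{y\langle g,v\rangle}{\sqrt\gamma}+\frac{y^2\,v^\top Kv}\gamma\Big)\gtrsim\frac{\theta(\tau)\langle g,v\rangle}{\sqrt\gamma}+\frac{\tau\,v^\top Kv}\gamma.$$
Choose first $v=g/b$ (if $b>0$), and then a top eigenvector of $K$ with the appropriate sign. The supremum dominates each of the three terms in the theorem up to a constant, and hence their sum. ∎

**Proof of Theorem 4.** In this proof, $c$ and $C$ may depend on $R,\lambda,M,r$, and $\gamma_0\ge1$. We have $\Omega>0$ in case 1, $\Omega=0<b_1$ in case 2, and $\Omega=b=0<h$ in case 3.

*Population estimates.* By (4) and (11), $\delta_i\le\Lambda d/\gamma$. Lemma 4 therefore gives
$$\|p_{\mathcal E_i}[x]\|\le C/\gamma,\qquad p_{\mathcal E_i}[\|x\|^2]\le C/\gamma.$$
Together with (3), (4) and $p(\mathcal C)\le\zeta\le C/\gamma$, this shows that
$$|\Delta_\infty|\le\frac C\gamma,\qquad p[|R-\bar R|]\le C\Big(\Omega+\frac b{\sqrt\gamma}+\frac1\gamma\Big).\tag{16}$$
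By (7) and (13), we also have $\int e^{-\gamma V}dw\le C\gamma^{-d/2}$, and $p(\mathcal E_i)\ge c$ for every $i$.

*Upper bound.* Let $G=\Delta(\pi_\gamma)-\Delta_\infty=\mathbb E_S\,\hat p[R]-p[R]$. Since $G\le M$, it suffices to prove $G\le C\Psi$.

If $\tau\le1$, Lemma 2 gives $G\le(e^\tau-1)\,p[|R-\bar R|]$. By (16) this is at most $C\Psi$ in each case.

If $\gamma/m\ge\min\{1,\alpha r^2/(4M^2)\}$, then $\Psi\ge c$ and the claim follows from $G\le M$.

In the remaining range, $1<\tau\le\gamma\alpha r^2/8$ and $\gamma\le m$. Then $\eta+Me^\tau\zeta\le C/\gamma$ and $1/\gamma\le\tau/\gamma\le C\Psi$. Theorem 3(b) and (16) give the claim.

*Lower bound.* Choose $\sigma>0$ and $r_1\in(0,r)$ such that $\sigma\le R\le M-\sigma$ on $\{\|x\|\le r_1\}$, in the coordinates of $w_1$. For a unit vector $v$ and constants $y_0\ge4$ and $0<c_0\le\frac13\min\{\sigma^2,\sigma\}$, set
$$t=c_0\min\{\gamma^2/m,\gamma\},\qquad y=y_0+\sqrt{t/2},\qquad B=\{x:\|\sqrt\gamma\,x-yv\|<1\}.$$
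We fix $y_0$ first, and then take $c_0$ small and $\gamma_0$ large. This makes
$$\xi:=\frac{y+1}{\sqrt\gamma}\le\frac{y_0+1}{\sqrt{\gamma_0}}+\sqrt{c_0}$$
as small as we wish. In particular, we may assume $B\subset\{\|x\|\le r_1\}$.

By (13) and the bound on $\int e^{-\gamma V}$,
$$p(B)\ge ce^{-(y+1)^2}\ge ce^{-2(y_0+1)^2}e^{-t}.$$
Lemma 6 and (15) give
$$\sup_{\mathcal P(R)}G\ge a\,\Gamma,\qquad\text{where }\ \Gamma=\inf_BR-p[R]\ \text{ and }\ a\ge c\min\{t,1\}.$$
We bound $\Gamma$ using (3), (4) and $p[R]\le\bar R+C/\gamma$. The constants in the following three estimates do not depend on $y_0,c_0,\gamma_0$.

1. Since every $\pi_\gamma(i)\ge c$, we have $\bar R\le R(w_1)-c\Omega$. For any $v$, we get $\Gamma\ge c\Omega-C\xi$, which is at least $c\Omega/2$ for small $\xi$.
2. Here $\bar R=R(w_1)$. With $v=g_1/b_1$, we get $\Gamma\ge\big(b_1(y-1)-C\xi(y+1)\big)/\sqrt\gamma$. This is at least $b_1y/(2\sqrt\gamma)$ for small $\xi$.
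3. Here $\bar R=R(w_1)$ and $g_1=0$. With $v$ a top eigenvector of $K$, we get $\Gamma\ge\big(\frac12hy^2-Cy-C\xi y^2\big)/\gamma$. This is at least $hy^2/(4\gamma)$ for large $y_0$ and small $\xi$.

In the three cases, $\sup G$ is therefore at least a constant times
$$\min\{t,1\},\qquad\min\{t,\sqrt t\}/\sqrt\gamma,\qquad t/\gamma,$$
respectively. Substituting the value of $t$ gives $c\min\{1,\Psi\}$ each time. ∎

### 5.6 Bounds at Low Temperature

We use Talagrand's comparison theorem with its tail bound (Vershynin, 2018, Theorems 8.5.5 and 8.6.1), specialized to a ball. Let $Y$ be a continuous centered process on $\mathbb R^d$ such that $\mathbb Ee^{t(Y(x)-Y(x'))}\le e^{t^2\|x-x'\|_P^2/2}$ for all $t,x,x'$. Then, for each fixed $x'$, $\varrho>0$ and $t\ge0$, with probability at least $1-2e^{-t}$,
$$\sup_{\|x-x'\|\le\varrho}|Y(x)-Y(x')|\le C_0\,\varrho\sqrt{\operatorname{tr}P+t\|P\|},\tag{17}$$
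where $C_0$ is universal. Under Assumption 2, this applies to $X$ in the coordinates of $w_i$, with $P=A_i^{-1/2}\Sigma A_i^{-1/2}/m$.

**Lemma 7.** *Under Assumptions 1 and 2, use the coordinates of any $w_i$, and for $a>0$ define*
$$\Phi_a(x')=\sup_{x\in\mathbb R^d}\big\{|X(x)-X(x')|-a\|x-x'\|^2\big\}.$$
*There is a universal $C_1$ such that, for each fixed $x'$ and $t\ge0$,*
$$\mathbb P\Big(\Phi_a(x')>\frac{C_1(T+st)}{am}\Big)\le e^{-t}.$$

*Proof.* Let $v^2=(T+st)/m$ and $\varrho_k=2^kv/a$ for $k\ge0$. Apply (17) with radius $\varrho_k$ and with $t+k+2$ in place of $t$. The failure probabilities sum to less than $e^{-t}$. Since $s\le T$, outside the failure events we have, for all $k$,
$$\sup_{\|x-x'\|\le\varrho_k}|X(x)-X(x')|\le C_0\,2^k\sqrt{k+3}\;v^2/a.$$
On the shell $\varrho_{k-1}<\|x-x'\|\le\varrho_k$, the quadratic penalty is at least $4^{k-1}v^2/a$. Hence $\Phi_a(x')\le C_1v^2/a$, where
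$$C_1=\max\Big\{\sqrt3\,C_0,\ \sup_{k\ge1}\big(C_02^k\sqrt{k+3}-4^{k-1}\big)\Big\}<\infty.\qquad∎$$

**Proof of Theorem 5.** Fix $i$, and write $\mu=p_{\mathcal E_i}$, $\hat\mu=\hat p_{\mathcal E_i}$ and $u_i=W_2(\hat\mu,\mu)$. By Jensen's inequality,
$$\mathrm{KL}(\hat\mu\|\mu)=\gamma\hat\mu[X]-\ln\mu[e^{\gamma X}]\le\gamma\big(\hat\mu[X]-\mu[X]\big).$$
Apply (10) with $\beta=\gamma/2$. Then integrate $X(x)-X(x')\le\frac18\|x-x'\|^2+\Phi_{1/8}(x')$ against an optimal coupling of $\hat\mu$ and $\mu$. This gives
$$u_i^2\le4\big(\hat\mu[X]-\mu[X]\big)\le\tfrac12u_i^2+4\mu[\Phi_{1/8}].$$
Thus $u_i^2\le8\mu[\Phi_{1/8}]$ for every sample and every $\gamma$.

Integrating the tail bound of Lemma 7 shows that, for each fixed $x'$,
$$\mathbb E_S\exp\Big(\frac{m\,\Phi_{1/8}(x')}{16C_1s}\Big)\le2e^{T/(2s)}.$$
The measure $\mu$ does not depend on $S$, so Jensen's inequality and Fubini's theorem give
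$$\mathbb E_S\exp\Big(\frac{m\,u_i^2}{128C_1s}\Big)\le2e^{T/(2s)}.$$
Let $u=\max_iu_i$. Summing over $i$ and applying Jensen's inequality again, we obtain
$$\mathbb E_S\,u^2\le\frac{128C_1}m\Big(\frac T2+s\ln(2N)\Big)\lesssim\frac{D_\Sigma}m.\tag{18}$$

Next we bound the mass of $\mathcal C$. Use Lemma 7 in the coordinates of $w_1$, with $x'=0$, $a=\alpha/4$ and $t=m\alpha^2r^2/(64C_1s)$. If $m\ge64C_1T/(\alpha r)^2$, it shows that $\Phi_{\alpha/4}(0)\le\alpha r^2/8$ with probability at least $1-e^{-t}$. On that event, Lemma 5 applies with $Y=X-X(w_1)$, and the measure in that lemma is $\hat p$. Therefore
$$\mathbb E_S\,\hat p(\mathcal C)\le\zeta+e^{-t}.\tag{19}$$

Finally, applying Lemma 4 to each $\hat p_{\mathcal E_i}$ gives, for every sample,
$$\hat p[R]\le\max_i\{R(w_i)+b_iu\}+3u^2+\frac D\gamma+\eta+M\hat p(\mathcal C).$$
Taking expectations and using (18) and (19) proves (8). If $H_i\succeq0$, then $b_i^2/2\le\lambda\|w_i\|^2$, and so
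$$R(w_i)+b_iu\le R(w_i)+\tfrac12b_i^2+\tfrac12u^2\le\min R_\lambda+\tfrac12u^2.$$
Substituting this before taking expectations proves (9). ∎
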